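# Approximation of multistage stochastic programming problems with a horizon-independent number of Markov states

Claude

*Autonomous unpublished manuscript*

**Abstract**

Markov Stochastic Dual Dynamic Programming keeps one collection of cuts for each state of a finite-state approximation of the data. We determine when the number of these states can be chosen independently of the horizon. The data form a time-homogeneous Markov process with an ergodic invariant distribution, started from almost any state. The error is the nested distance per stage, taken with respect to a bounded metric. No continuity or contraction is assumed.

We attach a number $a\ge0$ to the process and prove that no approximation with boundedly many states has long-run error below $a/2$, even if it is redesigned for every horizon and initial state. Smoothed quantization with cell-averaged transition probabilities achieves error at most $a+\varepsilon$ for every $\varepsilon>0$. Moreover, $a=0$ exactly when the process can be represented as a causal function of a predictable component and i.i.d. innovations. This covers all such processes with transition densities. It fails for a mixing autoregression on the circle, which needs exponentially many states. The bounds also hold for the worst error in the optimal value over a class of risk-averse linear problems.

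## 1 Introduction

Multistage stochastic programming describes decisions which are revised as random data are gradually observed. To solve such a problem numerically, one usually replaces the data process by a simpler one. Scenario trees are the classical choice, and their approximation theory is well developed; see Pflug and Pichler (2012, 2026). Their size, however, is exponential in the number of stages.

Stochastic Dual Dynamic Programming (SDDP, Pereira and Pinto 1991) avoids this growth for stagewise independent data. Its work per iteration is linear in the horizon $T$; for the number of iterations, see Leclère (2026). Dependent data are commonly handled by a Markov chain with $k$ states per stage, each carrying its own cuts (Philpott and de Matos 2012; Löhndorf and Shapiro 2019; Kiszka and Wozabal 2022). Šmíd and Kozmík (2024) proposed *smoothed quantization*, which also remembers only one of $k$ cells, but spreads the process over each cell according to the true unconditional distribution.

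These methods keep the advantage of SDDP only if $k$ need not grow quickly with $T$. The available estimates do not decide whether this is so. The bound of Šmíd and Kozmík (2024, Theorem 1) multiplies the error made at stage $t$ by $(1+K)^{T-t}$, where $K$ is a Lipschitz constant of the dynamics. Similar products appear in Pflug and Pichler (2026, Theorem 1.6). For contracting dynamics, a geometric series removes the dependence on $T$. In general, it is unclear whether the growth is caused by the estimate, by the method, or by the process itself.

In this paper, we settle the question for time-homogeneous Markov processes with an ergodic invariant distribution. Consider two independent scenarios which branched from a common root long ago. Let $a$ be the least long-run average distance at which they can be kept by a nonanticipative coupling of their futures. For a bounded metric and almost every initial state, we prove the following.

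* Every approximation with boundedly many states has long-run nested distance at least $a/2$ per stage. Smoothed quantization, with transition probabilities averaged over cells, achieves $a+\varepsilon$ for any $\varepsilon>0$. Thus no other method can improve its limiting error by more than a factor of two (Theorem 2).
* Every accuracy can be reached with a horizon-independent number of states if and only if the process has a nonlinear Wold representation. In that case, one fixed covering serves all horizons (Theorem 3).

We also show that the nested distance is exactly the worst error in the optimal value over a class of risk-averse linear problems (Theorem 1). The obstruction therefore concerns optimal values as well.

The closest earlier results we know of come from ergodic theory. The condition $a=0$ is a nonanticipative form of the very weak Bernoulli property of Ornstein (1974), taken relative to the remote past. Hoffman and Rudolph (2002) used such a condition to characterize the uniform finite-to-one maps isomorphic to one-sided Bernoulli shifts; see also Vershik (2017). Representations by independent noise go back to Wiener (1958) and Rosenblatt (1959), and our construction in Appendix B.2 belongs to this tradition. Ferenczi (1997) and Vershik et al. (2013) characterized the deterministic systems whose time-averaged metrics have bounded covering numbers. Our main contribution is the lower bound, which holds against arbitrary stochastic and time-dependent approximations, together with its attainment within a factor of two.

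The paper is organized as follows. We introduce the problem in Sect. 2 and the nested distance in Sect. 3. Section 4 gives finite-horizon bounds, Sect. 5 the main theorems, and Sect. 6 their application to particular processes. Section 7 concludes. Auxiliary results and two proofs are in the Appendix.

## 2 Risk averse multistage problem

Let $(E,\rho)$ be a complete separable metric space with $\rho\le1$. The main example is $\mathbb R^p$ with $\rho(y,y')=\min(\|y-y'\|,1)$, where $\|\cdot\|$ is the $l_1$ norm. The untruncated norm is treated in Corollary 1.

Let $P$ be a Borel transition kernel on $E$ with an ergodic invariant probability $\mu$. We write $P(y)$ for the distribution of the successor of $y$. The data process $\xi$ has kernel $P$ and a deterministic initial state $\xi_0=y_0$. Its unconditional distributions are $\mu_t=P^t(y_0)$. A stationary ergodic process which is not Markov is covered by taking its history as the state.

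**Definition 1** A *model* is a Markov process $Z_0,\dots,Z_T$ on standard Borel spaces, with deterministic $Z_0$ and kernels $Q_1,\dots,Q_T$, together with Borel maps $g_t$ into $E$. The decision maker observes $Z_t$ and uses $g_t(Z_t)$ as the data. The model has *width* at most $k$ if, for each $t$, the distribution $Q_t(z)$ takes at most $k$ values as $z$ varies.

Scenario lattices with $k$ nodes per stage have width at most $k$. Their nodes and probabilities may depend arbitrarily on $t$, $T$ and $y_0$. The process $\xi$ is itself a model, usually of infinite width.

**Definition 2** A *normalized problem* consists of a fixed $x_0$, finite sets $H_t$, cost vectors $c_t(y,\eta)$ for $y\in E$ and $\eta\in H_t$, and deterministic constraints

$$x_t\in X_t(x_{t-1})=\Big\{x\ge0:\ A_t\begin{bmatrix}x_{t-1}\\x\end{bmatrix}=b_t\Big\},\qquad 1\le t\le T.$$

For each feasible $x_{t-1}$, the set $X_t(x_{t-1})$ is nonempty and lies in the unit $l_1$ ball. Each component of $c_t(\cdot,\eta)$ is 1-Lipschitz with respect to $\rho$. The optimal value under a model $Z$ is $v(Z)=J_0(x_0,Z_0)$, where $J_T=0$ and

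$$J_{t-1}(x,z)=\max_{\eta\in H_t}\int\inf_{\hat x\in X_t(x)}\big\{c_t(g_t(u),\eta)^{\top}\hat x+J_t(\hat x,u)\big\}\,Q_t(z,du).\tag{1}$$

These are the dynamic programming equations of a linear problem of the form considered by Šmíd and Kozmík (2024, Sect. 2). Its conditional risk mappings (Ruszczyński and Shapiro 2006) take the expectation over the Markov part of the data and the worst case over a stagewise independent part $\eta_t$. If each $H_t$ is a singleton, the problem is risk neutral.

The convex function $J_{t-1}(\cdot,z)$ depends on $z$ only through $Q_t(z)$. Hence a model of width $k$ requires $k$ collections of cuts per stage.

## 3 Nested distance

For two models $Z,Z'$, put $V_t^0=0$ and

$$V_t^m(z,z')=\inf_\pi\int\big[\rho(g_{t+1}(u),g'_{t+1}(u'))+V_{t+1}^{m-1}(u,u')\big]\,\pi(du,du'),\tag{2}$$

where $\pi$ runs over the couplings of $Q_{t+1}(z)$ and $Q'_{t+1}(z')$.

**Definition 3** The *nested distance* is $\mathbf d_T(Z,Z')=V_0^T(Z_0,Z_0')$.

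This is the recursive form of the distance of Pflug and Pichler (2012); see also Backhoff et al. (2017). We call a coupling of $Z$ and $Z'$ *co-adapted* if each process is Markov, with its own kernels, with respect to a common filtration $(\mathcal G_t)$. The next Proposition collects standard facts.

**Proposition 1**

(i) *There are complete separable metric spaces $(S_m,d_m)$ and, for each model, Borel maps $N_t^m$ into $S_m$ such that $V_t^m(z,z')=d_m(N_t^m(z),N_t'^m(z'))$. In particular, $V_t^m$ satisfies the triangle inequality across models. It is nondecreasing in $m$ and at most $m$.*

(ii) *The infimum in (2) is attained by couplings depending measurably on $(z,z')$.*

(iii) *Under any co-adapted coupling,*

$$\mathbb E\Big[\sum_{s=t+1}^{t+m}\rho(g_s(Z_s),g_s'(Z'_s))\,\Big|\,\mathcal G_t\Big]\ge V_t^m(Z_t,Z'_t),$$

*with equality if these $m$ steps use the couplings from (ii).*

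*Proof* See Appendix B.1. □

When both models have kernel $P$, we omit $t$ and put

$$D_m=V^m/m,\qquad F_m=\rho+V^m .$$

Both are pseudometrics on $E$. When $\xi$ is compared with another model, we write $\tilde V_t^m$.

In the following Theorem, the upper bound is the usual stability argument. The converse turns Kantorovich duality into a game, an idea also used for bisimulation metrics (König and Mika-Michalski 2018).

**Theorem 1** *For every model $Z$ of finite width,*

$$\sup|v(\xi)-v(Z)|=\mathbf d_T(\xi,Z),$$

*where the supremum is over all normalized problems.*

*Proof* We show by backward induction that the two cost-to-go functions at $(x,y)$ and $(x,z)$ differ by at most $\tilde V_t^{T-t}(y,z)$. If this holds at $t$, the two integrands in (1) differ by at most $\rho+\tilde V_t^{T-t}$, because $\|\hat x\|\le1$. Integrating against an optimal coupling and maximizing over $\eta$ gives the claim at $t-1$. Hence $|v(\xi)-v(Z)|\le\mathbf d_T(\xi,Z)$.

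For the converse, fix $\varepsilon>0$. Let $Y_t$ record which value $Q_{t+1}(Z_t)$ takes (for $t<T$), together with a finite-valued rounding of $g_t(Z_t)$ with mean error at most $\varepsilon/T$. Then $Y$ is a finite lattice and $(Z,Y)$ is co-adapted, so $\mathbf d_T(Z,Y)\le\varepsilon$. Denote the transition probabilities of $Y$ by $p_t(i,j)$ and the data at its nodes by $e_{t,j}$.

Consider the problem of sending a unit mass from the root through this lattice. The variables are flows $x_t(i,j)\ge0$ satisfying $\sum_jx_t(i,j)=\sum_hx_{t-1}(h,i)$. Let $H_t$ consist of all arrays $\eta(i,j)$ with entries in $[0,T]\cap(\varepsilon/T)\mathbb Z$, and put

$$c_t(y,\eta)_{ij}=\rho(y,e_{t,j})-\eta(i,j)+\sum_lp_t(i,l)\eta(i,l).$$

This problem is normalized. Under any model $Z'$, the maximum in (1) separates over the rows of $\eta$. Therefore $J_t(x,z)=\sum_{h,i}x(h,i)G_t(z,i)$, where $G_T=0$ and

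$$G_{t-1}(z,i)=\max_{\eta(i,\cdot)}\Big\{\sum_lp_t(i,l)\eta(i,l)+\int\min_j\big[\rho(g'_t(u),e_{t,j})+G_t(u,j)-\eta(i,j)\big]Q'_t(z,du)\Big\}.$$

Apart from the restriction of $\eta$ to a grid, this is the Kantorovich dual of (2) for the pair $Z',Y$. The costs in (2) lie in $[0,T]$, so an optimal potential can be chosen with values in $[0,T]$. Rounding it down to the grid loses at most $\varepsilon/T$. Backward induction gives

$$\mathbf d_T(Z',Y)-\varepsilon\le v(Z')\le\mathbf d_T(Z',Y).$$

Taking $Z'=\xi$ and $Z'=Z$, we obtain $v(\xi)-v(Z)\ge\mathbf d_T(\xi,Y)-2\varepsilon\ge\mathbf d_T(\xi,Z)-3\varepsilon$. □

## 4 Smoothed quantization

A *covering* is a finite Borel partition of $E$. Given coverings $\mathcal C_0,\dots,\mathcal C_T$, let $R_t(y)$ be the distribution $\mu_t$ conditioned on the cell of $\mathcal C_t$ containing $y$. On $\mu_t$-null cells, put $R_t(y)=\mu_t$.

**Definition 4** The *smoothed quantization* of $\xi$ is the Markov process $\varsigma$ with $\varsigma_0=y_0$ and kernels $Q_t=R_{t-1}PR_t$.

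Thus $\varsigma$ moves from a cell $C$ to a cell $C'$ with probability $\mathbb P[\xi_t\in C'\mid\xi_{t-1}\in C]$, and is distributed within $C'$ according to $\mu_t$. Its width is at most the largest number of cells. Since $\mu_tR_t=\mu_t$, we have $\varsigma_t\sim\mu_t$ for every $t$.

**Remark 1** Šmíd and Kozmík (2024) compute the transition probabilities from one representative of $C$. We average over $C$, as in the method of Ulam (1960). All our upper bounds concern this variant. The lower bounds apply to both.

**Proposition 2** *Let $m\ge1$, let $\mathcal C$ be a covering, and let $e:E\to E$ be constant on its cells. Put*

$$\Delta_t=\iint D_m\,d\mu_t\,d\mu_t,\qquad \varepsilon_t=\int F_m(y,e(y))\,\mu_t(dy).$$

(i) *If $\mathcal C_t=\mathcal C$ for all $t$, then*

$$\mathbf d_m(\xi,\varsigma)\le4\sum_{t=0}^m\varepsilon_t,\qquad \mathbf d_T(\xi,\varsigma)\le2m+\sum_{t=0}^T(2\Delta_t+4\varepsilon_t).\tag{3}$$

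(ii) *Let $\mathcal C_t=\{E\}$ when $t\equiv r-1 \pmod{m+2}$, and let $\mathcal C_t=\mathcal C$ otherwise. For each $T$, there is an offset $r$ such that*

$$\mathbf d_T(\xi,\varsigma)\le2m+\frac{2T}m+\sum_{t=0}^T(\Delta_t+4\varepsilon_t).\tag{4}$$

*Proof* Put $\Gamma_t^j=\int\tilde V_t^j(z,z)\,\mu_t(dz)$. Suppose that $1\le j\le m$ and $\mathcal C_t=\mathcal C_{t+1}=\mathcal C$. Draw successively $z\sim\mu_t$, then $\hat z\sim R_t(z)$, then $(u,\hat u)$ from the optimal coupling for $V^j(z,\hat z)$, and finally $u'\sim R_{t+1}(\hat u)$. Given $z$, the pair $(u,u')$ couples $P(z)$ with $Q_{t+1}(z)$. By the triangle inequality,

$$\rho(u,u')+\tilde V_{t+1}^{j-1}(u,u')\le F_{j-1}(u,\hat u)+F_{j-1}(\hat u,u')+\tilde V_{t+1}^{j-1}(u',u').$$

The first term on the right has mean $\mathbb EV^j(z,\hat z)\le2\varepsilon_t$, because $z$ and $\hat z$ have distribution $\mu_t$ and lie in the same cell. Likewise, the second has mean at most $2\varepsilon_{t+1}$. The third has mean $\Gamma_{t+1}^{j-1}$. Consequently, if $\mathcal C$ is used at the times $s,\dots,s+m$, then

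$$\Gamma_s^m\le2\sum_{t=s}^{s+m-1}(\varepsilon_t+\varepsilon_{t+1}).\tag{5}$$

For $s=0$, this gives the first inequality in (3).

Now couple $\xi$ and $\varsigma$ optimally on disjoint blocks $\{s+1,\dots,s+m\}$, and by independent transitions at all other steps. A block has expected cost

$$\mathbb E\tilde V_s^m(\xi_s,\varsigma_s)\le\mathbb EV^m(\xi_s,\varsigma_s)+\Gamma_s^m.$$

By (5), the terms $\Gamma_s^m$ add up to at most $4\sum_{t=0}^T\varepsilon_t$. Each step outside the blocks costs at most one.

(i) Use all complete blocks with $s\equiv r\pmod m$. At most $2m$ steps remain. Both $\xi_s$ and $\varsigma_s$ have distribution $\mu_s$. The triangle inequality through an independent point with this distribution gives $\mathbb EV^m(\xi_s,\varsigma_s)\le2m\Delta_s$. Averaging over the $m$ offsets proves (3).

(ii) Use all complete blocks with $s\equiv r\pmod{m+2}$. At most $2m+2T/m$ steps remain. For such $s\ge1$ we have $\mathcal C_{s-1}=\{E\}$, so $Q_s\equiv\mu_s$. Step $s$ is coupled independently, hence $(\xi_s,\varsigma_s)\sim\mu_s\otimes\mu_s$. This also holds for $s=0$. Thus $\mathbb EV^m(\xi_s,\varsigma_s)=m\Delta_s$, and averaging over the offsets proves (4). □

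The same pseudometrics $D_m$ bound the error of every competing method from below.

**Proposition 3** *Let $Z$ be any model of width at most $k$. Let $D=\sum_{m=1}^nw_mD_m$ be a convex combination with $n\le T$, and let $\beta\ge0$. Then*

$$2\,\mathbf d_T(\xi,Z)\ge\sum_{t=0}^{T-n}\Big(\beta-\sqrt k\,\big\|(\beta-D)_+\big\|_{L^2(\mu_t\otimes\mu_t)}\Big)_+ .\tag{6}$$

*Proof* Take a co-adapted coupling attaining $\mathbf d_T(\xi,Z)$. Let $I_t\in\{1,\dots,k\}$ index the value of $Q_{t+1}(Z_t)$. By (2), the function $\sum_mw_m\tilde V_t^m(y,z)/m$ depends on $z$ only through its index $i$. Denote it by $h_t(y,i)$.

Each step belongs to at most $m$ windows of length $m$. Proposition 1 (iii) therefore gives

$$\sum_{t=0}^{T-n}\mathbb Eh_t(\xi_t,I_t)\le\mathbf d_T(\xi,Z).\tag{7}$$

Fix $t$, and let $Y,Y'$ be conditionally independent copies of $\xi_t$ given $I_t$. Since $D(y,y')\le h_t(y,i)+h_t(y',i)$, we have

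$$\mathbb ED(Y,Y')\le2\,\mathbb Eh_t(\xi_t,I_t).\tag{8}$$

Put $p_i=\mathbb P[I_t=i]$ and $\varphi_i(y)=\mathbb P[I_t=i\mid\xi_t=y]$, omitting indices with $p_i=0$. The pair $(Y,Y')$ has density $\kappa(y,y')=\sum_i\varphi_i(y)\varphi_i(y')/p_i$ with respect to $\mu_t\otimes\mu_t$. The numbers $s_{ij}=\int\varphi_i\varphi_j\,d\mu_t$ satisfy $0\le s_{ij}\le p_j$ and $\sum_js_{ij}=p_i$. Hence

$$\|\kappa\|_{L^2}^2=\sum_{i,j}\frac{s_{ij}^2}{p_ip_j}\le\sum_{i,j}\frac{s_{ij}}{p_i}\le k.$$

By the Cauchy–Schwarz inequality, $\mathbb ED(Y,Y')\ge\beta-\sqrt k\,\|(\beta-D)_+\|_{L^2}$. This expectation is also nonnegative, so (7) and (8) yield (6). □

## 5 Approximation over long horizons

Let $(\bar\xi_t)_{t\in\mathbb Z}$ be the stationary process with kernel $P$ and marginal distribution $\mu$. Its *remote past* is $\mathcal T=\bigcap_t\sigma(\bar\xi_s:s\le t)$. Put

$$M_t=\mathcal L(\bar\xi_t\mid\mathcal T),\qquad\lambda=\mathbb E[M_0\otimes M_0].$$

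The random measures $M_t$ form a stationary ergodic sequence, and $M_{t+1}=M_tP$ by the tower property. They describe what can be predicted arbitrarily far ahead. The measure $\lambda$ is the distribution of two scenarios which branched in the remote past (Lemma 3). If $\mathcal T$ is trivial, then $\lambda=\mu\otimes\mu$.

**Definition 5** The *merging cost* of the process is $a=\limsup_{m\to\infty}\int D_m\,d\lambda$.

A large mean of $D_m$ would not by itself exclude a small width, since the states might form a few tight clusters. The next Proposition rules this out once several window lengths are combined.

**Proposition 4** *A subsequence of $(D_m)$ converges weakly in $L^2(\lambda)$ to the constant $a$. Consequently, there are finite convex combinations of the $D_m$ which converge to $a$ in the norm of $L^2(\lambda)$.*

*Proof* Since $0\le D_m\le1$, there is a subsequence with a weak limit $D_\infty$ satisfying $\int D_\infty d\lambda=a$. Using the product coupling in (2), we get

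$$D_m\le\frac1m+(P\otimes P)D_m.$$

By Lemma 3, $\lambda$ is invariant for $P\otimes P$, which is therefore a contraction of $L^2(\lambda)$. Passing to the weak limit gives $D_\infty\le(P\otimes P)D_\infty$. Both sides have the same integral, so they are equal $\lambda$-almost everywhere. By Lemma 3 (iii), $D_\infty$ is constant. The last assertion is Mazur's lemma. □

Call a sequence of coverings $(\mathcal C^n)$ *fine* if, for every probability $\nu$ on $E$, the mean distance between a $\nu$-distributed point and an independent redraw from $\nu$ within its cell tends to zero. The Voronoi coverings generated by the first $n$ points of a dense sequence are fine. In $\mathbb R^p$, so are rectangular coverings whose mesh tends to zero on cubes increasing to $\mathbb R^p$.

**Theorem 2** *The following statements hold for $\mu$-almost every initial state $y_0$.*

(i) *For every $k$,*

$$\liminf_{T\to\infty}\ \inf_{Z\text{ of width}\,\le k}\ \frac{\mathbf d_T(\xi,Z)}T\ \ge\ \frac a2 .$$

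(ii) *For every $\varepsilon>0$, there are a number $k$, independent of $y_0$, and smoothed quantizations $\varsigma^{(T)}$ with at most $k$ cells per stage such that*

$$\limsup_{T\to\infty}\frac{\mathbf d_T(\xi,\varsigma^{(T)})}T\le a+\varepsilon .$$

(iii) *If $(\mathcal C^n)$ is a fine sequence fixed in advance, and $\varsigma^n$ uses $\mathcal C^n$ at every stage, then*

$$\limsup_{n\to\infty}\ \limsup_{T\to\infty}\frac{\mathbf d_T(\xi,\varsigma^n)}T\le2a .$$

*By Theorem 1, the same statements hold for the worst error in the optimal value over normalized problems.*

*Proof* A Borel map between Polish spaces becomes continuous in a finer Polish topology on its domain with the same Borel sets (Kechris 1995, Theorem 13.11). Apply this to $y\mapsto(N^m(y))_{m\ge1}$. In the resulting topology all $D_m$ are continuous, so Lemma 3 (ii) applies to continuous functions of finitely many of them. We use only countably many such functions, so one null set of initial states suffices.

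(i) Let $D$ be one of the convex combinations from Proposition 4. Apply (6) with $\beta=a$, and then the Cauchy–Schwarz inequality to the sum over $t$. By Lemma 3 (ii), the lower limit in (i) is at least

$$\tfrac12\Big(a-\sqrt k\,\|(a-D)_+\|_{L^2(\lambda)}\Big).$$

The norm can be made arbitrarily small.

(ii), (iii) Let $(\mathcal C^n)$ be fine. For each $m$, Lemma 2 provides maps $e_{m,n}$, constant on the cells of $\mathcal C^n$, such that

$$\gamma_{m,n}=\int F_m(y,e_{m,n}(y))\,\mu(dy)\to0\qquad(n\to\infty).$$

Use these maps in Proposition 2. For almost every $y_0$, the averages of $\varepsilon_t$ converge to $\gamma_{m,n}$, by Birkhoff's theorem and bounded convergence. The averages of $\Delta_t$ converge to $\int D_m\,d\lambda$, by Lemma 3 (ii). After division by $T$, the bound (4) and the second bound in (3) thus tend to

$$\frac2m+\int D_m\,d\lambda+4\gamma_{m,n}\qquad\text{and}\qquad2\int D_m\,d\lambda+4\gamma_{m,n},$$

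respectively. Choose first $m$ and then $n$ large. □

**Remark 2** Statement (i) remains true if each $Q_t(z)$ is only required to be a mixture of $k$ distributions not depending on $z$. Indeed, split the simplex of weights into finitely many pieces of total variation diameter at most $\varepsilon$. Two states in the same piece are at distance at most $\varepsilon m$ in the sense of (2). The proof of Proposition 3 then applies with the pieces as indices and an additional error of $\varepsilon$ per term in (7).

It remains to describe the processes with $a=0$.

**Definition 6** The pair $(P,\mu)$ has a *Wold representation* if there are a stationary sequence $\theta=(\theta_t)_{t\in\mathbb Z}$ in a Polish space, an i.i.d. uniform sequence $(U_t)_{t\in\mathbb Z}$ independent of $\theta$, and a Borel map $f$ such that

$$X_t=f\big((\theta_{t-j},U_{t-j})_{j\ge0}\big)$$

has distribution $\mu$ and

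$$\mathcal L\big(X_t\mid\theta,(U_s)_{s<t}\big)=P(X_{t-1}).\tag{9}$$

Then $X$ is a copy of $\bar\xi$. Condition (9) says that the past noise and the entire trajectory of $\theta$ give no better forecast than the current state does. In this sense $\theta$ is predictable and the $U_t$ are innovations, as in the classical Wold decomposition of a Gaussian process.

**Theorem 3** *The following conditions are equivalent.*

(i) *For $\mu$-almost every $y_0$ and every $\delta>0$, there is one covering whose smoothed quantization satisfies $\mathbf d_T(\xi,\varsigma)\le\delta T$ for all $T$.*

(ii) *For all $y_0$ in a set which is not $\mu$-null, and every $\delta>0$, there is $k$ such that, for infinitely many $T$, some model of width at most $k$ satisfies $\mathbf d_T(\xi,Z)\le\delta T$.*

(iii) *The merging cost is zero.*

(iv) *The pair $(P,\mu)$ has a Wold representation.*

*Proof* Clearly (i) implies (ii). By Theorem 2 (i), condition (ii) gives $a/2\le\delta$ for all $\delta>0$, which is (iii).

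Assume (iii). By the proof of Theorem 2, for almost every $y_0$ there are $m$, $n$ and $T_0$ such that the second bound in (3) is at most $\delta T$ for all $T\ge T_0$. This bound is valid for every refinement of $\mathcal C^n$, since $e_{m,n}$ is constant on the smaller cells too.

Next apply Lemma 2 to $F_{T_0}$ and the average of $\mu_0,\dots,\mu_{T_0}$. By the first bound in (3), there is $n'$ such that $\mathbf d_{T_0}(\xi,\varsigma)\le\delta$ for every refinement of $\mathcal C^{n'}$. Since $\mathbf d_T$ is nondecreasing in $T$, the common refinement of $\mathcal C^n$ and $\mathcal C^{n'}$ satisfies (i).

The equivalence of (iii) and (iv) is proved in Appendix B.2. □

## 6 Application

Proposition 4 makes the condition $a=0$ easy to check, because a favourable coupling is needed only on a set of pairs of positive measure.

**Proposition 5** *The merging cost is zero in each of the following cases.*

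(i) *$P(y,dz)\ge p(y,z)\,\nu(dz)$, where $\nu$ is $\sigma$-finite and $p\ge0$ is Borel and not $\mu\otimes\nu$-almost everywhere zero. In particular, this holds if $P$ has a transition density.*

(ii) *$E=\mathbb R^p$ with the truncated norm, and for all $y,y'$ the distributions $P(y),P(y')$ have a coupling $(u,u')$ with $\mathbb E\|u-u'\|\le\|y-y'\|$.*

*Proof* (i) We may assume that $\nu$ is a probability and $p\le1$. The measure $\gamma(dz)=\frac12p(y,z)p(y',z)\nu(dz)$ is dominated by both $P(y)$ and $P(y')$. Its mass $w(y,y')$ is at most $1/2$, and Jensen's inequality gives

$$\bar w=\int w\,d\lambda=\frac12\,\mathbb E\int\Big(\int p(y,z)M_0(dy)\Big)^2\nu(dz)\ge\frac12\Big(\iint p\,d\mu\,d\nu\Big)^2>0.$$

Couple $P(y)$ and $P(y')$ by placing $\gamma$ on the diagonal and adding $(P(y)-\gamma)\otimes(P(y')-\gamma)/(1-w)$. Let $\lambda'$ be the integral of this second part with respect to $\lambda$. It has mass $1-\bar w$, and $\lambda'\le2\lambda(P\otimes P)=2\lambda$. Since $V^{m-1}$ vanishes on the diagonal, (2) gives

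$$\int D_m\,d\lambda\le\frac1m+\int D_m\,d\lambda'.$$

By Proposition 4, $a\le(1-\bar w)a$, so $a=0$.

(ii) Induction in (2) gives $D_m(y,y')\le\|y-y'\|$. By Proposition 4, $a\le\|y-y'\|$ for $\lambda$-almost all pairs. Every measure of the form $M\otimes M$ charges $\{\|y-y'\|<\varepsilon\}$ for each $\varepsilon>0$, and hence so does $\lambda$. Thus $a=0$. □

Case (ii) includes the Lipschitz constant $K=1$, for which the bound of Šmíd and Kozmík (2024) contains factors of order $2^T$. Case (i) requires no Lipschitz constant at all.

The truncation of the norm can be removed under the usual moment assumption.

**Corollary 1** *Let $E=\mathbb R^p$ and $\int\|y\|\,d\mu<\infty$. Then Theorem 3 remains true when the nested distance in (i) and (ii) is taken with respect to $\|\cdot\|$. The covering in (i) can be chosen rectangular.*

*Proof* Since $\rho\le\|\cdot\|$, only the implication from (iii) to (i) needs an argument. For an integer $L\ge1$, put $b_L(y)=\|y\|\mathbf 1_{\{\|y\|>L\}}$. Then

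$$\|y-y'\|\le2L\rho(y,y')+2b_L(y)+2b_L(y').$$

Both $\xi_t$ and $\varsigma_t$ have distribution $\mu_t$. The untruncated nested distance is therefore at most $2L\,\mathbf d_T(\xi,\varsigma)+4\sum_{t=1}^TP^tb_L(y_0)$.

By the ergodic theorem for Markov operators (Krengel 1985), the averages $T^{-1}\sum_{t=1}^TP^tb_L(y_0)$ converge to $\int b_L\,d\mu$ for almost every $y_0$. For fixed $T$, they are finite and decrease to zero as $L\to\infty$. Hence they tend to zero uniformly in $T$. Choose $L$ large and apply Theorem 3 (i) with accuracy $\delta/(4L)$. Its proof works with rectangular coverings, which are closed under common refinement. □

Finally, we show that Lipschitz dynamics and mixing together are not sufficient. Let $E=\mathbb R/\mathbb Z$ with the arc distance, and consider

$$\xi_t=10\,\xi_{t-1}+\alpha B_t\pmod1,\tag{10}$$

where the $B_t$ are independent fair bits. The Lebesgue measure is invariant.

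Let $\alpha$ be irrational and $j\ne0$. The operator $P^n$ maps $e^{2\pi ijy}$ to a function of constant modulus $\prod_{l<n}|\cos(\pi10^lj\alpha)|$. This tends to zero, because $10^lj\alpha$ does not tend to zero modulo one. Thus the stationary process is mixing, and $\mu_t$ converges weakly to the Lebesgue measure from every initial state.

**Proposition 6** *For Lebesgue-almost every $\alpha$ and all sufficiently large $T$, every model $Z$ of width at most $e^{T/22}$ satisfies $\mathbf d_T(\xi,Z)\ge T/4800$ for the process (10), whatever its initial state.*

*Proof* Write $|u|_\circ$ for the distance of $u$ from $\mathbb Z$, and put $\beta=1/400$. Two independent copies of $\xi_t$ differ by $\alpha N_0$, where the random integer $N_0$ does not depend on $\alpha$ and vanishes with probability $2^{-t}$. Under any coupling, the subsequent differences are $\alpha N_s$, where $N_s=10N_{s-1}+w_s$ and $w_s\in\{-1,0,1\}$.

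If the two copies satisfy $D_n<\beta$, some string $(w_1,\dots,w_n)$ gives an average distance below $\beta$. For this string there is a set $S\subseteq\{1,\dots,n\}$ with $|S|\ge0.9n$ such that

$$|\alpha N_s|_\circ<1/40,\qquad s\in S.\tag{11}$$

Fix $N_0\ne0$, the string and the set $S$. Then $|N_s|\ge9|N_{s-1}|$. The condition at index $s$ confines $\alpha$ to $|N_s|$ equally spaced arcs of length $1/(20|N_s|)$. For $s'>s$, each of these meets at most $|N_{s'}|/(20|N_s|)+21/20$ arcs of index $s'$.

Go through $S$ in increasing order, keeping only the arcs which meet an arc kept at the preceding index. Their total length starts at $1/20$, and at each step it is multiplied by at most

$$\frac1{20}+\frac{21}{20\cdot9}=\frac16 .$$

Hence (11) holds on a set of measure at most $6^{-|S|}$. There are $3^n$ strings and, by the entropy bound for binomial sums, at most $e^{0.33n}$ sets $S$. The union of these events has measure at most $3^ne^{0.33n}6^{-0.9n}\le e^{-n/6}$.

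For $t\ge n$, the quantity $(\mu_t\otimes\mu_t)\{D_n<\beta\}$ is therefore bounded, uniformly in $y_0$, by a function of $\alpha$ with integral at most $2^{-n}+e^{-n/6}$. Markov's inequality and the Borel–Cantelli lemma show that, for almost every $\alpha$ and all large $n$,

$$(\mu_t\otimes\mu_t)\{D_n<\beta\}\le e^{-n/7},\qquad n\le t\le2n.$$

Apply (6) with $D=D_n$ and $n=\lfloor T/3\rfloor$. For $k\le e^{T/22}$ and large $T$, we have $ke^{-n/7}\le1/4$. Each term with $n\le t\le2n$ is then at least $\beta/2$. Thus $2\mathbf d_T(\xi,Z)\ge(n+1)\beta/2\ge T\beta/6$. □

The full scenario tree of (10) is exact and has width at most $2^T$. At the accuracy of Proposition 6, recombination and smoothing can therefore improve only the constant in the exponent. In contrast, if the noise in (10) is replaced by a uniform draw with any fixed positive probability, Proposition 5 shows that a horizon-independent width suffices.

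## 7 Conclusions

For Markov data with an ergodic invariant distribution, and from almost every initial state, the merging cost determines within a factor of two the long-run error which no bounded number of Markov states can remove. Smoothed quantization with averaged transition probabilities attains this error within the same factor. In particular, if any method achieves every accuracy with a horizon-independent number of states, then so does smoothed quantization with a fixed covering.

The results have three limitations. They give no rate for the number of cells when $a=0$. They do not cover processes without an invariant probability, such as a geometric random walk. Finally, the statements about optimal values concern the problems of Definition 2: the upper bounds are not claimed for nested CVaR applied to the Markov data, nor the lower bounds for risk-neutral problems alone.

## A Auxiliary results

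**Lemma 1** *Let $h$ be a Borel map from a complete separable metric space into a separable metric space. Let $Y_n,Y_n'$ all have the same distribution, and let their distance tend to zero in probability. Then the distance between $h(Y_n)$ and $h(Y'_n)$ tends to zero in probability.*

*Proof* By Lusin's theorem, $h$ is uniformly continuous on a compact set of probability at least $1-\varepsilon$. Both variables lie in this set with probability at least $1-2\varepsilon$. □

**Lemma 2** *Let $(\mathcal C^n)$ be fine, let $\nu$ be a probability on $E$, and let $m\ge1$. There are maps $e_n$, constant on the cells of $\mathcal C^n$, with $\int F_m(y,e_n(y))\,\nu(dy)\to0$.*

*Proof* Let $Y_n\sim\nu$, and let $Y_n'$ be an independent redraw within its cell. By Proposition 1 (i), Lemma 1 and boundedness, $\mathbb EF_m(Y_n,Y_n')\to0$. In each cell of positive measure, choose a point whose mean $F_m$-distance from the points of the cell does not exceed the average over all choices. □

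**Lemma 3** *Equip $E$ with any Polish topology generating its Borel sets.*

(i) *Almost surely, $P^n(\bar\xi_{-n})\to M_0$ weakly.*

(ii) *If $F$ is bounded and continuous on $E\times E$, then for $\mu$-almost every $y_0$,*

$$\frac1T\sum_{t<T}\iint F\,d\mu_t\,d\mu_t\to\int F\,d\lambda .$$

(iii) *The measure $\lambda$ is invariant for $P\otimes P$. Every $H\in L^1(\lambda)$ with $(P\otimes P)H=H$ is constant.*

*Proof* (i) We have $P^n(\bar\xi_{-n})=\mathcal L(\bar\xi_0\mid\bar\xi_s,s\le-n)$. Apply reverse martingale convergence to a countable convergence-determining family of functions.

(ii) By (i), the uniformly bounded variables $\Phi_n=\iint F\,dP^n(\bar\xi_{-n})\,dP^n(\bar\xi_{-n})$ converge almost surely to $\Phi=\iint F\,dM_0\,dM_0$. Breiman (1957, Theorem 1) states that, for an ergodic shift $\Theta$ and a dominated sequence $\Phi_n$ converging almost surely to $\Phi$, one has $T^{-1}\sum_{t<T}\Phi_t\circ\Theta^t\to\mathbb E\Phi$ almost surely. Here $\Phi_t\circ\Theta^t=\iint F\,dP^t(\bar\xi_0)\,dP^t(\bar\xi_0)$, which gives the claim.

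(iii) Invariance follows from $\lambda(P\otimes P)=\mathbb E[M_1\otimes M_1]=\lambda$. Given $M_0$, draw $Y,Y'$ independently from $M_0$. Then $(Y,Y')\sim\lambda$, and $(M_0,Y)$ has the distribution of $(M_0,\bar\xi_0)$. For bounded Borel $f$, the identity $M_t=M_0P^t$ and stationarity give

$$\mathbb E|P^tf(Y)-M_t(f)|=\mathbb E|P^tf(\bar\xi_{-t})-M_0(f)|\to0.$$

The same holds for $Y'$. For bounded $f,g$, the averages of $P^tf(Y)P^tg(Y')$ thus have the same $L^1$ limit as those of $M_t(f)M_t(g)$. By Birkhoff's theorem, this limit is $\int f\otimes g\,d\lambda$.

Linear combinations of the functions $f\otimes g$ are dense in $L^1(\lambda)$, and $P\otimes P$ is a contraction there. Hence $T^{-1}\sum_{t<T}(P\otimes P)^tH\to\int H\,d\lambda$ in $L^1(\lambda)$ for every integrable $H$. □

## B Proofs

### B.1 Proof of Proposition 1

Let $S_0$ be a single point. Let $S_m$ be the space of probabilities on $E\times S_{m-1}$, with the Wasserstein metric $d_m$ for the cost $\rho+d_{m-1}$. It is complete and separable, with diameter at most $m$. Define $N_t^m(z)$ as the image of $Q_{t+1}(z)$ under $(g_{t+1},N_{t+1}^{m-1})$.

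Every coupling in (2) projects to a coupling of the two images. Conversely, a coupling of the images lifts to one in (2) by means of the conditional distributions of each kernel given its image. By induction, both operations preserve the cost. This proves the representation in (i), and monotonicity in $m$ follows by induction in (2).

Optimal couplings of the images exist and can be selected measurably (Villani 2009, Corollary 5.22). Conditional distributions of kernels between standard Borel spaces have jointly measurable versions (Kallenberg 2017, Chap. 1). This gives (ii).

Under a co-adapted coupling, the conditional distribution of the next pair of states is feasible in (2). Backward induction gives (iii). □

### B.2 Equivalence of (iii) and (iv) in Theorem 3

*Assume (iv).* Define $X'$ from the same $\theta$ and the same $(U_t)_{t\ge1}$, but from an independent copy of $(U_t)_{t\le0}$.

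By (9), $\mathcal L(X_0\mid\theta,(U_s)_{s\le-n})=P^n(X_{-n})$. Let $n\to\infty$. Kolmogorov's zero–one law, applied conditionally on $\theta$, and Lemma 3 (i) show that $\mathcal L(X_0\mid\theta)$ has the distribution of $M_0$. Hence $(X_0,X'_0)\sim\lambda$.

Again by (9), the pair $(X_t,X'_t)_{t\ge0}$ is co-adapted. Therefore

$$\int D_m\,d\lambda\le\frac1m\sum_{t=1}^m\mathbb E\rho(X_t,X_t').$$

The arguments of $f$ defining $X_t$ and $X'_t$ have one fixed distribution and agree in their first $t$ coordinates. Lemma 1, applied on the product space, gives $\mathbb E\rho(X_t,X_t')\to0$. Thus $a=0$.

*Assume (iii).* We construct causal processes which violate the transition rule less and less often, and pass to the limit.

Choose $1=m_0\le m_1\le\cdots$ with $\int D_{m_n}d\lambda\le2^{-n}$, and put $q_n=2^{-n}/m_n$. For $n\ge0$ and $t\in\mathbb Z$, take uniform variables $U_t^n$ and bits $B_t^n$ with $\mathbb P[B_t^n=1]=q_n$, all independent of each other and of $M=(M_t)$. Let $\mathcal H_t$ be generated by $M$ and by all these variables with time index at most $t$.

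We define $X^n_t$ as a time-invariant function of $(M_s,B_s^j,U_s^j)_{s\le t,\,j\le n}$ such that

(a) $\mathcal L(X_t^n\mid M)=M_t$;

(b) given $\mathcal H_{t-1}$ and $B_t^n=0$, the distribution of $X_t^n$ is $P(X_{t-1}^n)$.

For $n=0$, draw $X_t^0$ from $M_t$ using $U_t^0$. Condition (b) is void, since $q_0=1$.

Suppose that $X^n$ is defined, and write $m=m_n$. For each $\tau\in\mathbb Z$, we define a process $(Y_t^\tau)_{t\ge\tau}$ which follows $X^n$. Put $Y_\tau^\tau=X_\tau^n$, and divide the later times into consecutive blocks of length $m$. Let $t$ lie in the block $\{s+1,\dots,s+m\}$, and put $j=s+m-t+1$. Let $\chi_t$ indicate that $B^n$ vanishes on $\{s+1,\dots,t\}$, with $\chi_s=1$. Using $U_t^{n+1}$, draw $Y_t^\tau$ as follows.

* If $\chi_t=1$, take the optimal coupling for $V^j(X^n_{t-1},Y^\tau_{t-1})$, and draw its second coordinate conditionally on the first being $X_t^n$.
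* If $\chi_t=0$, draw from $P(Y^\tau_{t-1})$.

By (b), in both cases the distribution of $Y_t^\tau$ given $\mathcal H_{t-1}$ and $B_t^n$ is $P(Y_{t-1}^\tau)$. Hence $\mathcal L(Y_t^\tau\mid M)=M_\tau P^{t-\tau}=M_t$. Moreover,

$$\mathbb E\big[\chi_tF_{j-1}(X_t^n,Y_t^\tau)\mid\mathcal H_{t-1}\big]\le\chi_{t-1}V^j(X^n_{t-1},Y^\tau_{t-1}).$$

Summing over the block and using $\mathbb P[\chi_t=0]\le mq_n$, we obtain

$$\sum_{t=s+1}^{s+m}\mathbb E\rho(X_t^n,Y_t^\tau)\le\mathbb EV^m(X^n_s,Y_s^\tau)+m^2q_n\le2m\int D_m\,d\lambda+m^2q_n\le3m2^{-n}.\tag{12}$$

The middle step uses the triangle inequality through a point drawn independently from $M_s$.

Now put $X_t^{n+1}=Y_t^{\tau(t)}$, where $\tau(t)$ is the last time $\tau\le t$ with $B_\tau^{n+1}=1$. The bits $B^{n+1}$ are independent of $M$, $X^n$ and all the $Y^\tau$. Thus (a) and (b) hold for $n+1$, and $t-\tau(t)$ is geometric with parameter $q=q_{n+1}$. Grouping its values into blocks and using (12), we get

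$$\mathbb E\rho(X_t^n,X_t^{n+1})\le3m2^{-n}\sum_{l\ge0}q(1-q)^{lm}=\frac{3\cdot2^{-n}\,mq}{1-(1-q)^m}\le6\cdot2^{-n},$$

because $mq\le1$. As $E$ is complete, $X_t^n$ converges almost surely to a variable $X_t$. This limit is a time-invariant function of $M_s$ and the noise at times $s\le t$, and it has distribution $\mu$.

For bounded continuous $g$, condition (b) gives

$$\big|\mathbb E[g(X_t^n)\mid\mathcal H_{t-1}]-Pg(X^n_{t-1})\big|\le2q_n\sup|g|.$$

By Lemma 1, $Pg(X_{t-1}^n)\to Pg(X_{t-1})$ in probability. Therefore $\mathcal L(X_t\mid\mathcal H_{t-1})=P(X_{t-1})$. Take $\theta=M$, and generate $(B_t^n,U_t^n)_{n\ge0}$ from a single uniform variable $U_t$. This is a Wold representation. □
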